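\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\title{\bf Credible intervals for the Gini--Simpson index\\ that are valid in every population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on species diversity is hardest when the sample reveals a small part of the population, whereas the frequentist justification of Bayesian nonparametric methods rests on limits in which the population is held fixed. We determine which Poisson--Dirichlet priors quantify the uncertainty on the Gini--Simpson index adequately in all populations at once, given an i.i.d.\ sample of size $n$. If the strength parameter is bounded and the discount is within $O(1/n)$ of one, the equal--tailed credible interval, widened by a continuity correction, has at least its nominal coverage for every $n\geq2$ and every population. The correction contains a constant that depends on neither of them and that we do not evaluate numerically. At each population, the expected length is within a constant factor of the smallest one available to any valid interval of level above one half. Conversely, at levels of at least $75\%$, no other sequence of Poisson--Dirichlet priors combines coverage with optimal length, and the condition on the discount is necessary throughout the Gibbs--type class. Moreover, no mixture of Gibbs--type priors that is fixed as $n$ grows has both properties. This includes the symmetric and dynamic Dirichlet mixtures and the Poisson--Dirichlet process with any hyperprior.

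\medskip
\noindent\textbf{Keywords:} Gini--Simpson index, Species diversity, Gibbs--type priors, Credible intervals, Frequentist coverage
\end{abstract}

\section{Introduction}

The diversity of a population reflects how many species it contains and how evenly individuals are spread among them. It is measured routinely in ecology, genetics and immunology, often in communities with far more species than sampled individuals. For a population with species frequencies $P_1,P_2,\dots$, the Gini--Simpson index is
\[
S=1-H,\qquad H=\sum_{j}P_j^2 .
\]
Here $H$ is the probability that two individuals belong to the same species, and $1/H$ is the effective number of species. In a rich community $S$ is close to one, so that an interval for $S$ is informative only if it is short compared with $H$.

The index can be learned long before most species have been seen. The unbiased estimator $\hat S_n$ of \citet{Sim49} counts coincidences, and it recovers $H$ with vanishing relative error as soon as $n^2H$ diverges \citep{Ma81,Ach17,Sko26}. Less is known about intervals in this range. \citet{Tif24} derives an unbiased variance estimator, and documents the large bias of the usual ones in small samples. For the plug--in estimator, \citet{Gra18} prove a central limit theorem in which the population may vary with $n$, and \citet{Yu26} give a Berry--Esseen bound. Both results need $n\tau$ to diverge, where $\tau=\sum_jP_j^3-H^2$. This excludes equiprobable populations, as well as all those with more than $n^{2/3}$ effective species.

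On the Bayesian side, \citet{Cer12,Cer14} computes moments of the index under Gibbs--type priors. Bernstein--von Mises theorems for the Poisson--Dirichlet (PD) process, at a fixed true distribution, are due to \citet{Jam08} and \citet{Fra22}. Our starting point is the work of \citet{Bis26}, who compare the PD process with symmetric and dynamic Dirichlet models. For a fixed population with finitely many species, not all equally likely, they find that all these priors give credible intervals that agree asymptotically with the classical confidence interval. They also write the PD posterior mean as a convex combination of $\hat S_n$ and the prior mean, and remark that $\hat S_n$ is recovered when the discount $\sigma$ tends to $1$ and the strength $\theta$ tends to $-1$.

We ask which priors remain reliable when nothing is assumed about the population. The answer is found at the edge of the parameter space singled out by that remark. The prior degenerates there, but the posterior has a simple limit whose spread adapts to the sampling error of $\hat S_n$. The results are the following.
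\begin{itemize}
\item[(a)] For PD priors with $\theta$ and $n(1-\sigma)$ bounded, we obtain a normal approximation of the posterior with an error bound for every sample. We deduce that credible intervals with a continuity correction have at least their nominal coverage, for every $n\geq2$ and every population. We also find the coverage without correction, up to an explicit error term. It is governed by a variance inflation factor between $1$ and $5$.
\item[(b)] The corrected intervals have expected length at most of order $\sqrt{\tau/n}+\sqrt H/n+1/n^2$. We show that no confidence interval of level above one half has a smaller order of length, at any population.
\item[(c)] At levels of at least $75\%$, these are the only PD priors that combine coverage with optimal length. Boundedness of $n(1-\sigma)$ is necessary for all Gibbs--type priors, and no fixed hyperprior can replace it.
\end{itemize}
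Thus priors that are interchangeable for a fixed population differ sharply once the richness is allowed to be large relative to the sample.

Section~\ref{sec:prior} introduces the models. Section~\ref{sec:post} describes the posterior, and Section~\ref{sec:freq} the frequentist properties of its intervals. Section~\ref{sec:comp} compares prior specifications and contains the characterization. An illustration and a discussion follow. All proofs are in the appendix.

\section{Prior models}\label{sec:prior}

\subsection{Populations and samples}

A population is a probability measure $P_0$ on $[0,1]$, whose points serve as species labels. Its atoms, finite or infinite in number, have masses $p_1,p_2,\dots$, and a diffuse part is allowed. Set
\[
H_0=H(P_0)=\sum_jp_j^2,\qquad S_0=1-H_0,\qquad \tau_0=\sum_jp_j^3-H_0^2 .
\]
Under $\prob_0$, the observations $X_1,\dots,X_n$, with $n\geq2$, are i.i.d.\ from $P_0$. If $p(x)=P_0(\{x\})$, then $H_0$ and $\tau_0$ are the mean and the variance of $p(X_1)$. In particular, $0\leq\tau_0\leq H_0(1-H_0)$.

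The sample displays $k$ species with frequencies $n_1,\dots,n_k$. We write $m=n(n-1)$ and
\[
U=\sum_{j=1}^kn_j(n_j-1),\qquad T=\sum_{j=1}^kn_j(n_j-1)(n_j-2),\qquad M=\max_{j\leq k}n_j .
\]
Then $\hat S_n=1-U/m$ and, as shown by \citet{Sim49},
\begin{equation}\label{eq:Omega}
\E_0U=mH_0,\qquad \Omega=\var_0(U)=4m(n-2)\tau_0+2mH_0(1-H_0).
\end{equation}
The benchmark for the length of an interval will be
\[
r_n(P_0)=\sqrt{\frac{\tau_0}{n}}+\frac{\sqrt{H_0}}{n}+\frac1{n^2}.
\]
Since $\tau_0\leq H_0^{3/2}$,
\begin{equation}\label{eq:rel}
r_n(P_0)\leq 3H_0\,(n^2H_0)^{-1/4}\qquad\text{whenever } n^2H_0\geq1 .
\end{equation}

\subsection{Gibbs--type priors and their mixtures}

A prior is of Gibbs type with discount $\sigma\in(-\infty,1)$ if each partition of the sample with frequencies $n_1,\dots,n_k$ has probability
\begin{equation}\label{eq:eppf}
V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1},
\end{equation}
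where $(a)_r$ is the rising factorial \citep{Gne06,Deb15}. For $\sigma<0$ these priors are the mixtures, over the richness $K$, of symmetric Dirichlet distributions with parameter $|\sigma|$. The class also contains the Dirichlet, PD and normalized generalized gamma processes.

In a mixture of Gibbs--type priors, $\sigma$ is random and the weights $V_{n,k}$ may depend on it. Examples are the dynamic Dirichlet mixture of \citet{Bis26}, for which $\sigma=-\theta/K$, and the PD mixtures of \citet{Arc14}. We consider only priors giving positive probability to every partition of the sample, so that the posterior is always defined.

\subsection{Poisson--Dirichlet priors with discount close to one}

Under the $\mathrm{PD}(\sigma,\theta)$ prior, with $\sigma\in[0,1)$ and $\theta>-\sigma$, the posterior of $H$ is the law of
\begin{equation}\label{eq:post}
\sum_{j=1}^kD_j^2+RD_0^2,\qquad (D_0,D_1,\dots,D_k)\sim\mathrm{Dir}(\theta+k\sigma,\,n_1-\sigma,\dots,n_k-\sigma),
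\end{equation}
where $R$ is the sum of the squared frequencies of an independent $\mathrm{PD}(\sigma,\theta+k\sigma)$ population \citep[Corollary 20]{Pit96}. The posterior mean can be written as
\begin{equation}\label{eq:mean}
\E[H\mid X_1,\dots,X_n]=\frac{U+(1-\sigma)(2n+\theta)}{(n+\theta)(n+\theta+1)}.
\end{equation}
This formula also holds for the symmetric Dirichlet prior on $K$ species, with $\sigma<0$ and $\theta=K|\sigma|$ \citep{Bis26}. For fixed parameters, \eqref{eq:mean} never falls below approximately $2(1-\sigma)/n$. The data, in contrast, can resolve values of $H_0$ almost as small as $n^{-2}$. This suggests taking $1-\sigma$ of order $1/n$.

We extend \eqref{eq:post} by continuity to $\sigma=1$ and $\theta\geq-1$. In this case $R=0$, and Dirichlet coordinates with parameter zero vanish. For $L\geq0$, we denote by $\Theta_n(L)$ the set of pairs $(\sigma,\theta)$, limit cases included, such that
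\[
n(1-\sigma)\leq L,\qquad \theta\leq L .
\]
For instance, $\Theta_n(1)$ contains the normalized stable process with $\sigma=1-1/n$. Every $\Theta_n(L)$ contains the pair $(1,-1)$, which requires no tuning and gives
\begin{equation}\label{eq:corner}
S\mid X_1,\dots,X_n\ \sim\ 1-\sum_{j=1}^kD_j^2,\qquad (D_0,\dots,D_k)\sim\mathrm{Dir}(k-1,\,n_1-1,\dots,n_k-1).
\end{equation}
The law \eqref{eq:corner} is a limit of posterior distributions, and we refer to it as a posterior as well.

\section{Posterior inference for the Gini--Simpson index}\label{sec:post}

The distribution \eqref{eq:corner} has mean $\hat S_n$ and variance $W/(n-1)_4$, where
\[
W=4T+10U-\frac{4n+2}{m}\,U^2\ \geq0 .
\]
The next result shows that $\hat S_n$ and $W$ describe the posterior for all parameters in $\Theta_n(L)$. It involves no assumption on how the data were generated. Let $\Phi$ be the standard normal distribution function, $z_\beta=\Phi^{-1}(\beta)$, and let $q_\beta$ be the posterior quantile of $S$ of order $\beta$.

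\begin{proposition}\label{pr:post}
Let $L\geq0$ and $\beta\in(0,1)$. There are constants $C_L$ and $C_{L,\beta}$ such that the following statements hold for every $n\geq2$, every $(\sigma,\theta)\in\Theta_n(L)$ and every sample.
\begin{itemize}
\item[(i)] If $W>0$, then
\[
\sup_{x\in\mathbb R}\left|\prob\left(\frac{m(S-\hat S_n)}{\sqrt W}\leq x\,\Big|\,X_1,\dots,X_n\right)-\Phi(x)\right|\leq C_L\frac{M}{\sqrt W}.
\]
\item[(ii)] In all cases, $\big|q_\beta-\hat S_n-z_\beta\sqrt W/m\big|\leq C_{L,\beta}\,M/m$.
\end{itemize}
\end{proposition}

Changing one observation moves $\hat S_n$ by at most $2M/m$. The error in (ii) is therefore on the scale of a continuity correction. It is of order $1/n$ when some species is abundant, and of order $1/n^2$ when all observed frequencies are bounded.

\section{Frequentist properties of credible intervals}\label{sec:freq}

\subsection{Coverage and length}

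For $\alpha\in(0,1)$ and $A\geq0$, consider
\[
I_n(A)=\Big[\,q_{\alpha/2}-A\frac Mm,\ \ q_{1-\alpha/2}+A\frac Mm\,\Big],
\]
so that $I_n(0)$ is the usual equal--tailed credible interval. When $0<H_0<1$, define
\[
\kappa_n=\frac{2(n-2)\tau_0+5H_0(1-H_0)}{2(n-2)\tau_0+H_0(1-H_0)}\in[1,5],\qquad \varepsilon_n=\frac{\E_0M}{\sqrt\Omega}.
\]

\begin{theorem}\label{th:cov}
Let $\alpha\in(0,1)$ and $L\geq0$. There are constants $A$ and $C$, depending only on $\alpha$ and $L$, such that the following statements hold for every $n\geq2$, every $(\sigma,\theta)\in\Theta_n(L)$ and every population $P_0$.
\begin{itemize}
\item[(i)] The events that $S_0$ lies below $I_n(A)$ and that it lies above $I_n(A)$ each have probability at most $\alpha/2$. In particular,
\[
\prob_0\big(S_0\in I_n(A)\big)\geq1-\alpha .
\]
\item[(ii)] The length satisfies $\E_0|I_n(A)|\leq C\,r_n(P_0)$.
\item[(iii)] If $0<H_0<1$, the interval without correction satisfies
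\[
\Big|\prob_0\big(S_0\in I_n(0)\big)-\big\{2\Phi\big(z_{1-\alpha/2}\sqrt{\kappa_n}\big)-1\big\}\Big|\leq C\varepsilon_n .
\]
\end{itemize}
\end{theorem}

Statement (i) has no remainder term. It includes the cases where $\hat S_n$ is far from normal, such as a few equiprobable species or a bounded expected number of coincidences. The correction cannot be dropped from (i), since \eqref{eq:corner} is a point mass at $S=1$ when all observations are distinct. It is asymptotically unnecessary in the following situations.

\begin{corollary}\label{co:asy}
Fix $\alpha$ and $L$, and let $(\sigma,\theta)\in\Theta_n(L)$ and $P_0$ vary with $n$.
\begin{itemize}
\item[(i)] Suppose either that $n\tau_0\to\infty$, or that $H_0\to0$ and $n^2H_0\to\infty$. Then $\varepsilon_n\to0$, and $\liminf_n\prob_0(S_0\in I_n(0))\geq1-\alpha$.
\item[(ii)] If $P_0$ is fixed and $\tau_0>0$, then for every $A\geq0$ the coverage of $I_n(A)$ tends to $1-\alpha$, and $\sqrt n\,|I_n(A)|\to4z_{1-\alpha/2}\sqrt{\tau_0}$ in probability.
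\end{itemize}
\end{corollary}

The limiting length in (ii) is that of the classical interval, so nothing is lost to first order in the regular case. In rich and even populations the intervals are conservative, with $\kappa_n=5$ under equiprobability. The value five is easy to interpret when no species is seen more than twice. Each species seen twice contributes to $mH$ roughly the square of a standard exponential variable, with mean $2$ and variance $20$. The number of such species is nearly Poisson, so each of them accounts for $4$ in the sampling variance of $U$. Inflation of the second order part of a variance is also known for the jackknife \citep{Efr81} and for the pigeonhole bootstrap \citep{Owe07}.

\subsection{Optimality of the length}

The bound in Theorem~\ref{th:cov}(ii) is attained, up to a constant, by every valid procedure at every population.

\begin{proposition}\label{pr:low}
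For every $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Let $n\geq2$, and let $I$ be any interval, computed from the sample, that covers the Gini--Simpson index with probability at least $1-\alpha$ in every population. Then $\E_0|I|\geq c_\alpha r_n(P_0)$ for every $P_0$.
\end{proposition}

If $P_0$ is supported on $k_0$ species, the proof uses only populations with at most $k_0+1$ species. Hence even an almost exact upper bound on the richness would not lead to intervals of a smaller order.

\section{Comparing prior specifications}\label{sec:comp}

We now ask whether other priors could serve equally well. So that the comparison does not depend on the form of the interval, we use a weak requirement. A sequence of priors $\{\mathscr Q_n\}$, one for each sample size, is \emph{adequate} if there are $\alpha\in(0,1/4]$, a constant $C$ and intervals $I_n$ such that, for all large $n$,
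\begin{itemize}
\item[-] $I_n$ has posterior probability at least $1-\alpha$ under $\mathscr Q_n$, for every sample;
\item[-] $\prob_0(S_0\in I_n)\geq1-\alpha$ and $\E_0|I_n|\leq Cr_n(P_0)$, for every population $P_0$.
\end{itemize}

\begin{theorem}\label{th:char}
The following statements hold.
\begin{itemize}
\item[(i)] A sequence of priors $\mathrm{PD}(\sigma_n,\theta_n)$ is adequate if and only if $n(1-\sigma_n)$ and $\theta_n$ are bounded.
\item[(ii)] If a sequence of Gibbs--type priors with discounts $\sigma_n$ is adequate, then $n(1-\sigma_n)$ is bounded.
\item[(iii)] No mixture of Gibbs--type priors that does not depend on $n$ is adequate.
\end{itemize}
\end{theorem}

The next two propositions describe what goes wrong in (ii) and (iii). Both use populations with finitely many species. We denote by $H^*$ a value obtained by sampling $X_1,\dots,X_n$ from the population and then drawing $H$ from the posterior.

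\subsection{Gibbs--type priors with a given discount}

\begin{proposition}\label{pr:gibbs}
Let $\mathscr Q_n$ be Gibbs--type priors with discounts $\sigma_n$ such that $n(1-\sigma_n)\to\infty$, and with arbitrary weights. Let $\lambda_n\to\infty$ with $\lambda_n^2=o(n\min\{1,1-\sigma_n\})$. There are populations $P_n$ and $P_n'$ with finitely many species such that
\[
n^2H(P_n)\sim2\lambda_n,\qquad n^2H(P_n')\sim\lambda_n^2,
\]
and a coupling of the corresponding posterior draws under which $H^*/H^{*\prime}\to1$ in probability.
\end{proposition}

By \eqref{eq:Omega} and \eqref{eq:rel}, the unbiased estimator has vanishing relative error in both populations. Their effective numbers of species differ by a factor of about $\lambda_n/2$, which can be almost as large as $\sqrt n$ when $\sigma$ is fixed. The posterior nevertheless gives asymptotically the same answer in the two cases.

\subsection{Priors with a random discount}

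One may try to let the data choose the discount. The likelihood, however, penalizes discounts very close to one whenever many species are repeated.

\begin{proposition}\label{pr:mix}
There are two sequences of populations with finitely many species, along which $nH_0$ converges to positive constants, with the following property. Fix any mixture of Gibbs--type priors and any $\gamma>0$. Then, for all large $n$, at least one of the two populations satisfies
\[
\prob\big(|H^*/H_0-1|\leq n^{-\gamma}\big)\leq0.51 .
\]
\end{proposition}

In these populations the unbiased estimator of $H_0$ has relative error of order $n^{-1/4}$, whereas the posterior does not contract in both of them at any polynomial relative rate.

\section{Illustration with an undersampled population}

Suppose that a sample of size $n=10^4$ contains $50$ species seen twice and $9900$ species seen once. This is a typical outcome for $10^6$ equiprobable species, for which $H_0=10^{-6}$. Consider the PD prior with $\sigma=0.25$ and $\theta=10$, one of the settings in the data analysis of \citet{Bis26}. By \eqref{eq:mean}, the posterior mean of $H$ is about $1.5\times10^{-4}$, which corresponds to fewer than $7000$ effective species. Under \eqref{eq:corner} we have $U=100$ and $W\approx996$, so that $H$ has posterior mean $1.0\times10^{-6}$ and standard deviation $3.2\times10^{-7}$. The sampling standard deviation of $\hat S_n$ in that population is $1.4\times10^{-7}$, smaller by a factor close to $\sqrt5$.

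\section{Discussion}

Among PD priors, uniformly valid inference of optimal order on the Gini--Simpson index is possible exactly when the strength is bounded and the discount is within $O(1/n)$ of one. Such priors are tailored to this index, and we do not propose them for estimating richness or predicting new species.

Three limitations should be kept in mind. First, the proof of Theorem~\ref{th:cov} establishes that the constant $A$ exists but does not give a practical value, and finding the smallest one is an open problem. Second, the length is optimal only up to a constant, and the inflation of the posterior variance alone can cost a factor $\sqrt5$. Third, the negative results concern Gibbs--type priors and their mixtures, and do not address other species sampling models.

\appendix

\section{Preliminary results}

For a random variable $F$, we write $d(F)=\sup_x|\prob(F\leq x)-\Phi(x)|$, and $\|F\|_r$ for its $L^r$ norm. In this section, $C$ is a universal constant that may change from line to line.

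\subsection{Quadratic forms in a Dirichlet vector}

The first lemma combines a Stein kernel with a Poincar\'e inequality, following the method of \citet{Cha09} and \citet{Nou09} for Gaussian functionals.

\begin{lemma}\label{le:dir}
Let $D\sim\mathrm{Dir}(a_0,\dots,a_k)$, with all $a_j>0$ and $s=\sum_ja_j\geq1$. Let $Q=\sum_jc_jD_j^2$ with $c_j\geq0$. Set $u_j=c_j(a_j+1)$, $b=\max_ju_j$ and
\[
\mu=\sum_ja_ju_j,\qquad w=\sum_ja_ju_j(4u_j+2c_j)-\frac{4s+6}{s(s+1)}\,\mu^2 .
\]
Then $\E Q=\mu/(s)_2$ and $\var Q=w/(s)_4$. If $w>0$, then $d\big((Q-\E Q)/\sqrt{\var Q}\big)\leq Cb/\sqrt w$.
\end{lemma}

\begin{proof}
The mean and the variance follow from the Dirichlet moments and the identity $(a)_4-(a)_2^2=(a)_2(4a+6)$. With $\bar u=\mu/s\leq b$, we have
\[
w=4\sum_ja_j(u_j-\bar u)^2+2\sum_ja_jc_ju_j-\frac{2s}{s+1}\bar u^2,
\]
and therefore
\begin{equation}\label{eq:wlow}
\sum_ja_j\big\{(u_j-\bar u)^2+c_ju_j\big\}\leq w+b^2 .
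\end{equation}

Consider the Wright--Fisher generator and its associated bilinear form,
\[
\mathcal Lf=\sum_{i,j}D_i(\ind_{[i=j]}-D_j)\partial_i\partial_jf+\sum_j(a_j-sD_j)\partial_jf,\qquad
\mathcal G(f,g)=\sum_{i,j}D_i(\ind_{[i=j]}-D_j)\,\partial_if\,\partial_jg .
\]
Thus $\mathcal G(f,g)$ is the covariance of $\partial_jf$ and $\partial_jg$ when $j$ is drawn with probabilities $D_j$. Integration by parts gives $\E[g\mathcal Lf]=-\E\,\mathcal G(f,g)$. The operator $\mathcal L$ multiplies the leading part of a polynomial of degree $r$ by $-r(r-1+s)$. Hence every polynomial $f$ satisfies
\begin{equation}\label{eq:poin}
\var f\leq s^{-1}\E\,\mathcal G(f,f),\qquad \|f-\E f\|_4^2\leq5s^{-1}\|\mathcal G(f,f)\|_2 .
\end{equation}
The second inequality follows by applying the first to $f$ and to $(f-\E f)^2$.

Let $\ell=\sum_ju_jD_j$. Then $\mathcal LQ=2\ell-2(s+1)Q$ and $\mathcal L\ell=\mu-s\ell$, so that
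\[
\mathcal L(Q+2\ell/s)=-2(s+1)(Q-\E Q).
\]
Put $x_j=c_jD_j$, $\tilde x_j=x_j-Q$, $\tilde y_j=(u_j-\ell)/s$ and
\[
\Xi=\tfrac14\,\mathcal G(Q,Q+2\ell/s)=\sum_jD_j\tilde x_j(\tilde x_j+\tilde y_j).
\]
For every continuously differentiable $f$ we obtain $\E[(Q-\E Q)f(Q)]=2\E[\Xi f'(Q)]/(s+1)$. In particular, $\E\,\Xi=(s+1)w/\{2(s)_4\}\geq w/(Cs^3)$. The solution of Stein's equation for a continuous test function with values in $[0,1]$ has derivative bounded by $2$ \citep[Chapter 2]{Che11}. Hence the distance in the statement is at most $2\sqrt{\var\Xi}/\E\,\Xi$.

Up to a term that does not depend on $j$, we have $\partial_j\Xi=\tilde x_j(\tilde x_j+\tilde y_j)+x_j(2\tilde x_j+\tilde y_j)$. Let $\E_j$ denote expectation when $a_j$ is increased by one, so that $\E[D_jf]=(a_j/s)\E_jf$. By \eqref{eq:poin},
\begin{equation}\label{eq:varXi}
\var\Xi\leq\frac9{s^2}\sum_ja_j\,\E_j\Big[(x_j+Q)^2\big(|\tilde x_j|+|\tilde y_j|\big)^2\Big].
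\end{equation}
Under $\E_j$, the means of $x_j$, $\ell$ and $Q$ are $u_j/(s+1)$, $(\mu+u_j)/(s+1)$ and $(\mu+2u_j)/(s+1)_2$. Moreover,
\[
\mathcal G(x_j,x_j)\leq c_j^2D_j,\qquad \mathcal G(\ell,\ell)\leq b^2,\qquad \E_j\big[\mathcal G(Q,Q)^2\big]\leq16\sum_ic_i^4\,\E_jD_i^5\leq Cb^4/s^4 .
\]
The second inequality in \eqref{eq:poin}, applied under $\E_j$, now gives
\[
\|x_j-u_j/s\|_4\leq C\sqrt{c_ju_j}/s,\qquad \|\ell-\bar u\|_4\leq Cb\,s^{-1/2},\qquad \|Q-\bar u/s\|_4\leq Cb\,s^{-3/2}.
\]
Since $c_j\leq u_j\leq b$, it follows that
\[
\|x_j+Q\|_4\leq\frac{Cb}s,\qquad \big\||\tilde x_j|+|\tilde y_j|\big\|_4\leq\frac Cs\Big(|u_j-\bar u|+\sqrt{c_ju_j}+\frac b{\sqrt s}\Big).
\]
By \eqref{eq:wlow}, \eqref{eq:varXi} and the Cauchy--Schwarz inequality, $\var\Xi\leq Cb^2(w+b^2)/s^6$. This proves the bound when $b^2\leq w$. Otherwise it is trivial.
\end{proof}

\subsection{Sampling distribution of the number of coincidences}

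In this subsection all expectations refer to $\prob_0$. Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a statistic $G$, let $\Delta_iG$ be $G$ minus its value when $X_i$ is replaced by $X_i'$, and set $\En(G)=\sum_i\E(\Delta_iG)^2$. The Efron--Stein inequality states that $\var G\leq\En(G)/2$. Let $\Lambda=\E M$, and note that $\Lambda\geq\max\{1,\,n\sup_xp(x)\}$.

\begin{lemma}\label{le:max}
For every population, $\En(M)\leq2\Lambda$ and $\|M\|_4\leq C\Lambda$. Moreover, $\prob(M<\Lambda/t)\leq4/t$ for all $t\geq2$.
\end{lemma}

\begin{proof}
We have $|\Delta_iM|\leq1$, and $\Delta_iM=1$ only if $X_i$ belongs to the unique most frequent species. Thus $\sum_i(\Delta_iM)_+^2\leq M$, and $\En(M)\leq2\Lambda$ by symmetry. In particular, $\var M\leq\Lambda$. In the same way $\En(M^2)\leq8\E M^3$, so that $\E M^4\leq4\Lambda^4+4(\E M^4)^{3/4}$. This gives the second bound. Finally, the event $\{M<\Lambda/t\}$ is empty if $\Lambda\leq t$. Otherwise its probability is at most $4/\Lambda\leq4/t$, by Chebyshev's inequality.
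\end{proof}

The next lemma is a Berry--Esseen bound for $U$ that is stable under perturbations, such as the one caused by a random interval width. Its proof uses the monotonicity argument for exchangeable pairs of \citet{Sha19} and \citet{Zha22}.

\begin{lemma}\label{le:be}
Suppose that $\Lambda^2\leq\Omega$.
\begin{itemize}
\item[(i)] For every bounded statistic $G$,
\[
d\left(\frac{U+G-\E[U+G]}{\sqrt\Omega}\right)\leq C\,\frac{\Lambda+\sqrt{\En(G)}}{\sqrt\Omega}.
\]
\item[(ii)] We have $\En(W)\leq C\Lambda^2\Omega$ and $\E|W-\kappa_n\Omega|\leq C\Lambda\sqrt\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
For $l\neq i$, let $e_{il}=\ind_{[X_l=X_i]}-\ind_{[X_l=X_i']}$, and set
\[
u_i=\Delta_iU=2\sum_{l\neq i}e_{il},\qquad v_i=\frac{u_i}2+(n-1)\{p(X_i)-p(X_i')\}.
\]
Both variables change sign when $X_i$ and $X_i'$ are swapped. Since $\E[\ind_{[X_l=X_i']}\mid X_1,\dots,X_n]=p(X_l)$, we have $\sum_i\E[v_i\mid X_1,\dots,X_n]=U-mH_0$. Hence, for every bounded statistic $\phi$,
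\begin{equation}\label{eq:ibp}
\E[(U-\E U)\phi]=\frac12\sum_i\E[v_i\Delta_i\phi].
\end{equation}
Define
\[
\Psi_0=\sum_i(u_i^2+v_i^2),\qquad \Psi_1=\sum_iu_iv_i,\qquad \Psi_2=\sum_iu_i|v_i| .
\]
Then $\E\Psi_1=2\Omega$ by \eqref{eq:ibp}, and $\E\Psi_2=0$. Furthermore, $\E e_{il}^2\leq2H_0(1-H_0)$ and $\E[e_{il}e_{il'}]=2\tau_0$ for $l\neq l'$. Together with \eqref{eq:Omega} and $\tau_0\leq H_0(1-H_0)$, these give $\E\Psi_0\leq8\Omega$ and $\sum_{i\neq l}\E e_{il}^2\leq\Omega$.

We claim that
\begin{equation}\label{eq:Psi}
\|\Psi_0\|_2\leq C\Omega,\qquad \var\Psi_r\leq C\Lambda^2\Omega\quad(r=0,1,2).
\end{equation}
Obtain $\Psi_r^{(l)}$ from $\Psi_r$ by deleting the $l$th term and replacing every other pair $(u_i,v_i)$ with $(u_i-2e_{il},v_i-e_{il})$. The result does not depend on $(X_l,X_l')$, so the Efron--Stein inequality gives $\var\Psi_r\leq\sum_l\E(\Psi_r-\Psi_r^{(l)})^2$. With $t_i=(u_i^2+v_i^2)^{1/2}$,
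\[
|\Psi_r-\Psi_r^{(l)}|\leq t_l^2+C\sum_{i\neq l}|e_{il}|(t_i+1).
\]
Let $B=M+M'+\Lambda$, where $M'$ is the largest frequency in the second sample. Each $t_i$, and each row or column sum of $(|e_{il}|)$, is at most $CB$. By the Cauchy--Schwarz inequality,
\[
\sum_l(\Psi_r-\Psi_r^{(l)})^2\leq CB^2\Psi_0+CB\sum_{i\neq l}e_{il}^2 .
\]
Removing $X_i$, $X_i'$ and $X_l$ from the samples lowers $B$ by at most $3$ and makes it independent of $e_{il}$. Hence $\E[Be_{il}^2]\leq C\Lambda\,\E e_{il}^2$. Lemma~\ref{le:max} now yields $\var\Psi_r\leq C\Lambda^2(\|\Psi_0\|_2+\Omega)$. For $r=0$, since $\Lambda^2\leq\Omega$, this gives $\|\Psi_0\|_2^2\leq C\Omega(\|\Psi_0\|_2+\Omega)$. Both parts of \eqref{eq:Psi} follow.

(i) Let $F$ be the variable in the statement and $Z=(U-\E U)/\sqrt\Omega$. Fix $x$, and let $f$ be the bounded solution of $f'(y)-yf(y)=\ind_{[y\leq x]}-\Phi(x)$. The functions $f$, $f'$ and $yf(y)$ are bounded by one in absolute value, and $yf(y)$ is increasing \citep[Lemma 2.3]{Che11}. Therefore $g(y)=yf(y)+\ind_{[y>x]}$ is increasing, $|g|\leq2$, and $|f'(y)-f'(y')|\leq|g(y)-g(y')|$. Consequently,
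\[
|\Delta_if(F)-f'(F)\Delta_iF|\leq\Delta_iF\cdot\Delta_ig(F).
\]
Swapping $X_i$ and $X_i'$ shows that $\E[|v_i|\Delta_iF\cdot\Delta_ig(F)]=2\E[g(F)|v_i|\Delta_iF]$. We use these two facts in \eqref{eq:ibp} with $\phi=f(F)$. Since $\prob(F\leq x)-\Phi(x)=\E[f'(F)-Ff(F)]$, we find
\[
d(F)\leq\E\Big|1-\frac1{2\sqrt\Omega}\sum_iv_i\Delta_iF\Big|+\frac2{\sqrt\Omega}\,\E\Big|\sum_i|v_i|\Delta_iF\Big|+\E|F-Z| .
\]
Now $\Delta_iF=(u_i+\Delta_iG)/\sqrt\Omega$, so that
\[
d(F)\leq\frac{\sqrt{\var\Psi_1}}{2\Omega}+\frac{2\sqrt{\var\Psi_2}}{\Omega}+\frac{5\sqrt{\E\Psi_0\cdot\En(G)}}{2\Omega}+\sqrt{\frac{\En(G)}{\Omega}} .
\]
The conclusion follows from \eqref{eq:Psi}.

(ii) Let $N_i$ and $N_i'$ count the indices $l\neq i$ with $X_l=X_i$ and with $X_l=X_i'$, respectively. Then $\Delta_iT=\frac32u_i(N_i+N_i'-1)$, while $|\Delta_i(U^2)|\leq2nM|u_i|$. Thus $|\Delta_iW|\leq CM|u_i|$, and $\En(W)\leq C\|M\|_4^2\|\Psi_0\|_2\leq C\Lambda^2\Omega$. Next, $\E T=m(n-2)(\tau_0+H_0^2)$ and $\E U^2=m^2H_0^2+\Omega$. Hence, for every population,
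\begin{equation}\label{eq:EW}
\E W=4m(n-2)\tau_0+10mH_0(1-H_0)-\frac{4n+2}{m}\,\Omega .
\end{equation}
The first two terms add up to $\kappa_n\Omega$. Since $\tau_0\leq\sup_xp(x)^2$ and $H_0\leq\sup_xp(x)$, we have $\Omega\leq6n\Lambda^2$. So the last term has absolute value at most $C\Lambda^2\leq C\Lambda\sqrt\Omega$. Combining this with $\var W\leq\En(W)/2$ completes the proof.
\end{proof}

\subsection{Posterior distribution under a Gibbs--type prior}

Under a Gibbs--type prior with discount $\sigma$, the posterior of $H$ is the law of
\begin{equation}\label{eq:gpost}
\zeta+\eta^2\,\frac{\sum_{j=1}^kG_j^2}{\big(\sum_{j=1}^kG_j\big)^2},\qquad G_j\sim\mathrm{Gamma}(n_j-\sigma,1).
\end{equation}
Here $\eta$ is the total frequency of the observed species and $\zeta$ is the sum of the squared frequencies of the others. The variables $G_1,\dots,G_k$ and the pair $(\zeta,\eta)$ are independent, and the law of $(\zeta,\eta)$ depends on the sample only through $(n,k)$.

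This is a consequence of the two--stage prediction rule \citep{Deb15}. By \eqref{eq:eppf}, after $n'$ draws displaying $k'$ species, a species seen $r$ times is drawn next with probability $(r-\sigma)V_{n'+1,k'}/V_{n',k'}$. If the first $k$ species are pooled, the future draws thus form a process whose law depends only on $(n,k)$. The draws falling in the pool are allocated by an independent P\'olya urn with initial weights $n_j-\sigma$. Passing to limiting frequencies gives \eqref{eq:gpost}.

\section{Proofs of main results}

Throughout this section, $\delta=1-\sigma$.

\subsection{Proof of Proposition~\ref{pr:post}}

Constants in this proof may depend on $L$. We condition on $R$ in \eqref{eq:post} and apply Lemma~\ref{le:dir} with
\[
a_0=\theta+k\sigma,\quad c_0=R,\qquad a_j=n_j-1+\delta,\quad c_j=1\quad(j\geq1),
\]
omitting the coordinates with parameter zero. Here $s=n+\theta\in[n-1,n+L]$. The second moment of $R$ is \citep{Cer12}
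\[
\E R^2=\frac{(\delta)_3+(a_0+\sigma)\delta^2}{(a_0+1)_3}.
\]
Since $\delta\leq1$ and $(a_0+1)\delta\leq C$, the variable $Y=(a_0+1)^2R$ satisfies $\E Y^2\leq C$.

The coordinate $j=0$ contributes at most $Y$ to $\mu$, and at most $6Y^2$ to the sum in the definition of $w$. Also, $b\leq M+1+Y$. The other coordinates satisfy
\[
0\leq\sum_{j\geq1}a_ju_j-U\leq2n\delta\leq C,\qquad
0\leq\sum_{j\geq1}a_ju_j(4u_j+2)-(4T+10U)\leq C\delta\sum_jn_j^2\leq CM .
\]
Moreover, $U\leq nM$, $W\leq14nM^2$, and $(4s+6)/\{s(s+1)\}$ differs from $(4n+2)/m$ by at most $C/n^2$. It follows that $|w-W|\leq C(M+Y)^2$. The ratios $m/(s)_2$ and $m^2/(s)_4$ are at most one, and within $C/n$ of one. Hence the conditional mean $e_R$ and standard deviation $d_R$ of $mH$ satisfy
\begin{equation}\label{eq:cond}
|e_R-U|+|d_R-\sqrt W|\leq C(M+Y).
\end{equation}

Let $W>0$. If $(M+Y)/\sqrt W$ is below a small constant, then $w\geq W/2$ and $d_R\geq\sqrt W/2$. In this case Lemma~\ref{le:dir} and \eqref{eq:cond} show that, conditionally on $R$,
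\[
d\big((mH-U)/\sqrt W\big)\leq C(M+Y)/\sqrt W .
\]
In the opposite case the same bound holds trivially, after increasing $C$. Averaging over $R$ proves (i), because $m(S-\hat S_n)=-(mH-U)$ and $M\geq1$.

If $W>0$ and $C_LM/\sqrt W\leq\min\{\beta,1-\beta\}/2$, statement (ii) follows by inverting (i). Otherwise $\sqrt W$ is at most a multiple of $M$ depending on $L$ and $\beta$. By \eqref{eq:cond}, the posterior mean of $(mH-U)^2$ is at most $C(W+M^2)$, and (ii) follows from Chebyshev's inequality.\qed

\subsection{Proof of Theorem~\ref{th:cov}}

The use of a Berry--Esseen bound to obtain intervals that are both valid in finite samples and asymptotically efficient goes back to \citet{Rom00}, for the mean of a bounded variable. Here the correction must absorb an error whose size depends on the unknown population.

Let $z=z_{1-\alpha/2}>0$ and $\bar\Phi=1-\Phi$. By Proposition~\ref{pr:post}(ii), the endpoints of $I_n(0)$ are within $A_0M/m$ of $\hat S_n\pm z\sqrt W/m$, where $A_0$ depends only on $\alpha$ and $L$. For real $a$, define the events
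\[
E_\pm(a)=\big\{\pm(U-\E_0U)>z\sqrt W+aM\big\},
\]
which decrease in $a$. Since $S_0-\hat S_n=(U-\E_0U)/m$, the event that $S_0$ lies above $I_n(A)$ contains $E_+(A+A_0)$ and is contained in $E_+(A-A_0)$. The same holds for the event that $S_0$ lies below $I_n(A)$, with $E_-$ in place of $E_+$.

Suppose first that $\Lambda^2\leq\Omega$, that is, $\varepsilon_n\leq1$. Let $\omega=\max\{W,\Omega/4\}^{1/2}$. This is a Lipschitz function of $W$ with constant $\Omega^{-1/2}$, so Lemma~\ref{le:be}(ii) and Markov's inequality give
\[
\En(\omega)\leq C\Lambda^2,\qquad |\E_0\omega-\sqrt{\kappa_n\Omega}|\leq C\Lambda,\qquad \prob_0(\omega\neq\sqrt W)\leq C\varepsilon_n .
\]
Apply Lemma~\ref{le:be}(i) with $G=\mp(z\omega+aM)$, and recall that $\En(M)\leq2\Lambda$. For a constant $C_1\geq1$ depending only on $\alpha$, and for all real $a$,
\begin{equation}\label{eq:key}
\big|\prob_0(E_\pm(a))-\bar\Phi\big(z\sqrt{\kappa_n}+a\varepsilon_n\big)\big|\leq C_1\varepsilon_n\big(1+|a|\Lambda^{-1/2}\big).
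\end{equation}
Taking instead $G=\mp z\omega$, and using $M\geq1$ and $\kappa_n\geq1$, we also get
\begin{equation}\label{eq:key2}
\prob_0(E_\pm(a))\leq\bar\Phi\big(z+a/\sqrt\Omega\big)+C_1\varepsilon_n,\qquad a\geq0 .
\end{equation}
Inequality \eqref{eq:key} with $a=A_0$ and $a=-A_0$ proves (iii), which is trivial when $\varepsilon_n>1$.

To prove (i), let $a_1=2C_1/\Phi'(z+1)>1$. If $a_1\varepsilon_n\leq1$, then
\[
\bar\Phi(z+a_1\varepsilon_n)\leq\alpha/2-2C_1\varepsilon_n .
\]
We distinguish three cases.
\begin{itemize}
\item[-] If $\Omega\geq a_1^2\Lambda^2$ and $\Lambda\geq a_1^2$, then \eqref{eq:key} gives $\prob_0(E_\pm(a_1))\leq\alpha/2$.
\item[-] If $\Omega\geq a_1^2\Lambda^2$ and $\Lambda<a_1^2$, then $a_1^3/\sqrt\Omega\geq a_1\varepsilon_n$, and \eqref{eq:key2} gives $\prob_0(E_\pm(a_1^3))\leq\alpha/2$.
\item[-] If $\Omega<a_1^2\Lambda^2$, set $t=16/\alpha$ and $a_2=2ta_1/\sqrt\alpha$. By Lemma~\ref{le:max} and Chebyshev's inequality,
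\[
\prob_0(E_\pm(a_2))\leq\prob_0(M<\Lambda/t)+\frac{t^2\Omega}{a_2^2\Lambda^2}\leq\frac\alpha4+\frac\alpha4 .
\]
\end{itemize}
Hence (i) holds with $A=A_0+\max\{a_1^3,a_2\}$.

Finally, $|I_n(A)|\leq2\{z\sqrt W+(A+A_0)M\}/m$. By \eqref{eq:EW}, $\E_0W\leq5\Omega$. Since $(M-1)^2\leq U$, we have $\Lambda\leq1+\sqrt{mH_0}$. Statement (ii) now follows from \eqref{eq:Omega}.\qed

\subsection{Proof of Corollary~\ref{co:asy}}

For $n\geq3$ we have $\Omega\geq n^3\tau_0/2$. Since $\Lambda\leq n$, it follows that $\varepsilon_n\to0$ when $n\tau_0\to\infty$. Next, $(M-2)_+^3\leq T$ gives $\Lambda\leq2+n\tau_0^{1/3}+nH_0^{2/3}$. If $0<H_0\leq1/2$, then $\Omega\geq mH_0$, and so
\[
\varepsilon_n\leq C\big(\Omega^{-1/2}+\Omega^{-1/6}+H_0^{1/6}\big).
\]
This tends to zero when $H_0\to0$ and $n^2H_0\to\infty$. Theorem~\ref{th:cov}(iii) then gives (i).

In case (ii) we have $\kappa_n\to1$, $\varepsilon_n\to0$ and $\Omega\sim4n^3\tau_0$. The limit of the coverage follows from \eqref{eq:key}. By Lemma~\ref{le:be}(ii), $W/\Omega\to1$ in probability. The limit of the length follows from Proposition~\ref{pr:post}(ii), as $M/m\leq1/(n-1)$.\qed

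\subsection{Proof of Proposition~\ref{pr:low}}

We use the reduction to testing of \citet{Low97}. Let $\nu$ be a distribution on populations such that $|H(P)-H_0|\geq h$ almost surely. Suppose that $\int P^{\otimes n}\nu(\mathrm dP)$ is within $(1-2\alpha)/2$ of $P_0^{\otimes n}$ in total variation. With $\prob_0$-probability at least $(1-2\alpha)/2$, the interval $I$ then contains both $S_0$ and a point at distance at least $h$ from it. Hence $\E_0|I|\geq(1-2\alpha)h/2$. In what follows, $c\in(0,1/6)$ is a constant depending only on $\alpha$, small enough for the condition on total variation to hold.

We first show that $\E_0|I|$ is at least a constant times $\sqrt{H_0}/n+n^{-2}$. Let $P$ be the mixture of $P_0$, with weight $1-c/n$, and a point mass at a new species, with weight $c/n$. The laws of the two samples are within $c$ in total variation, and $H(P)=(1-c/n)^2H_0+c^2/n^2$. If $H_0\leq c^2/(2n^2)$, we may take $h=c^2/(2n^2)$. If $H_0\geq1/2$, we may take $h=c/(2n)$. This settles these two cases.

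For $c^2/(2n^2)<H_0<1/2$ we use random signs, as in \citet{Pan08}. Let $\xi$ take independent symmetric values $\xi_j=\pm1$ at the atoms of $P_0$, and vanish elsewhere. Set
\[
\bar\xi=\sum_jp_j\xi_j,\qquad f=\xi-\bar\xi,\qquad \mathrm dP=(1+tf)\,\mathrm dP_0,\qquad t=\frac{c}{n^{1/2}H_0^{1/4}} .
\]
Since $t\leq1/2$ and $|f|\leq2$, this defines a population. If $f_j$ is the value of $f$ at the $j$th atom, then
\[
H(P)-H_0=2t\sum_jp_j^2f_j+t^2\sum_jp_j^2f_j^2 .
\]
We have $\E\bar\xi^2=H_0<1/2$. By Chebyshev's inequality and the symmetry $\xi\mapsto-\xi$, the event $\{|\bar\xi|\leq0.9,\ \sum_jp_j^2f_j\geq0\}$ has probability at least $1/6$. Let $\nu$ be the law of $P$ given this event. We may then take $h=t^2H_0/100=c^2\sqrt{H_0}/(100n)$.

Let $f'=\xi'-\bar\xi'$ be an independent copy of $f$, and let $\Upsilon=\int ff'\,\mathrm dP_0$. The chi--squared divergence of the mixture from $P_0^{\otimes n}$ is the expectation of $(1+t^2\Upsilon)^n-1$, given that the event occurs for both copies. It is therefore at most $36\,\E[\exp(nt^2|\Upsilon|)-1]$. Now $|\Upsilon|\leq|\sum_jp_j\xi_j\xi_j'|+|\bar\xi|$, and both sums are sub--Gaussian with variance parameter $H_0$. Since $nt^2\sqrt{H_0}=c^2$, the divergence is at most $Cc^2$. This settles the remaining case.

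It remains to obtain the term $\sqrt{\tau_0/n}$. We may assume that $n\tau_0>H_0$, since otherwise this term is at most $\sqrt{H_0}/n$. Let $\mathrm dP=\{1+t(p(x)-H_0)\}\,\mathrm dP_0$, with $t=c/\sqrt{n\tau_0}$. This is a population because $tH_0\leq c$. It satisfies $H(P)-H_0\geq2t\tau_0=2c\sqrt{\tau_0/n}$, and the chi--squared divergence is $(1+t^2\tau_0)^n-1\leq e^{c^2}-1$.\qed

\subsection{Proof of Proposition~\ref{pr:gibbs}}

Write $\lambda=\lambda_n$. Let $P_n$ be uniform on $N=\lceil n^2/(2\lambda)\rceil$ species. Let $P_n'$ give mass $\lambda/n$ to one species and spread the rest evenly over $n^3$ others. The values of $H(P_n)$ and $H(P_n')$ are as stated. Let $J=n-k$.

Under $P_n$, the probability that some species appears three times is $O(n^3/N^2)=o(1)$. Outside this event, $J$ is the number of coinciding pairs. By the Chen--Stein bound \citep[Theorem 1]{Arr89}, this number is within $O(n^3/N^2)$ in total variation of a Poisson variable with mean $\binom n2/N=\lambda+o(1)$. Under $P_n'$, with probability tending to one, only the first species is repeated and $J+1$ is its binomial frequency. The latter is within $\lambda/n$ of a Poisson variable with mean $\lambda$, whose law changes by $O(\lambda^{-1/2})$ under a unit shift.

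We can therefore couple the samples so that, with probability tending to one, they have the same $J\in[1,2\lambda]$ and the following structure. Each contains $n-2J$ singletons, together with a group of $J$ further species that account for $2J$ observations. In the first sample the group consists of $J$ species seen twice. In the second it consists of one species seen $J+1$ times and $J-1$ singletons.

Since $(n,k)$ is the same, we may use the same $(\zeta,\eta)$ in \eqref{eq:gpost} for both samples. We also use the same $G_j$ for the $n-2J$ singletons, and call $Y$ the sum of their squares. The sum $G$ of the variables $G_j$ in the group has shape parameter $J(1+\delta)$ in both cases, so we may take it to be the same too. The denominators in \eqref{eq:gpost} then agree, and both numerators lie in $[Y,Y+G^2]$. Thus
\[
(1+G^2/Y)^{-1}\leq H^*/H^{*\prime}\leq1+G^2/Y .
\]
Given $J$, we have $\E Y=(n-2J)\delta(1+\delta)$ and
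\[
\frac{\var Y}{(\E Y)^2}\leq\frac6{(n-2J)\delta},\qquad \frac{\E G^2}{\E Y}\leq\frac{2J^2(1+\delta)}{(n-2J)\delta}.
\]
Both bounds tend to zero uniformly in $J\leq2\lambda$. Hence $G^2/Y\to0$ in probability.\qed

\subsection{Proof of Proposition~\ref{pr:mix}}

We may assume that $\gamma<1/4$. The triples $x=(10,60,60)$ and $x'=(20,20,90)$ have the same sum and the same product, but different sums of squares. For large $n$, let $P_n$ give masses $x_i/\sqrt n$ to three species and spread the rest evenly over $n$ rare species. Define $P_n'$ in the same way from $x'$. Then
\[
nH(P_n)=h+O(n^{-1/2}),\qquad nH(P_n')=h'+O(n^{-1/2}),\qquad h=7301,\quad h'=8901 .
\]
Couple the samples so that the rare species have identical frequencies. The three other species have frequencies $n_i=x_i\sqrt n\{1+O_P(n^{-1/4})\}$, and $U=hn+O_P(n^{3/4})$. The same holds for the second sample, with $x'$ and $h'$. The numbers of rare species seen at least once and at least twice, divided by $n$, converge in probability to $1-e^{-1}$ and $1-2e^{-1}$. We may thus work on the event that both samples have the same $k\geq n/2$, at least $1+n/4$ repeated species, and $U\leq10^4n$.

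Call a posterior draw \emph{accurate} if its relative error is at most $n^{-\gamma}$. We show that the probabilities of accuracy for the two populations add up to at most $1.004+o(1)$, which proves the proposition.

\emph{Step 1: large values of $\delta$ are inaccurate.} Given $\delta>201$, the prior is a mixture of symmetric Dirichlet distributions. A posteriori $K\geq k$, so that $\theta=K(\delta-1)\geq n(\delta-1)/2$. By \eqref{eq:mean}, the conditional posterior mean of $H$ is at most $U/\theta^2+2\delta/\theta\leq9/n$. For large $n$, accuracy requires $nH^*\geq7000$, which has conditional probability below $0.002$.

It now suffices to condition both posteriors on $\{\delta\leq201\}$, and to couple them so that the probability that both draws are accurate tends to zero. If this event has zero posterior mass for one sample, it has zero mass for the other, and nothing is left to prove.

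\emph{Step 2: accuracy for both samples forces $\delta$ to be small.} Uniformly in $\delta\leq201$,
\[
(\delta)_{r-1}=\frac{\Gamma(r)}{\Gamma(\delta)}\,r^{\delta-1}\{1+o(1)\},\qquad r\to\infty .
\]
Also, $n_1n_2n_3/(n_1'n_2'n_3')\to1$ in probability. By \eqref{eq:eppf}, the two likelihoods of $\delta$ are therefore proportional up to a factor $1+o_P(1)$. So the two conditional posteriors of $\delta$ merge in total variation. With probability tending to one, we can use the same $(\delta,\zeta,\eta)$ in \eqref{eq:gpost} for both samples.

Given $\delta$ and the sample, $\sum_jG_j$ has mean and variance $n-k\sigma\geq n/4$. The sum $\sum_jG_j^2$ has mean $U+\delta(2n-k\sigma)$ and variance at most $C\sum_jn_j^3=O_P(n^{3/2})$. Set $\xi=\{n\eta/(n-k\sigma)\}^2$ and $\beta=2-k\sigma/n\geq1$. All terms in \eqref{eq:gpost} being nonnegative, we obtain
\begin{align*}
nH^*&=(n\zeta+\xi\beta\delta+\xi h)\{1+O_P(n^{-1/4})\},\\
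nH^{*\prime}&=(n\zeta+\xi\beta\delta+\xi h')\{1+O_P(n^{-1/4})\}.
\end{align*}
Outside an event of vanishing probability, if both draws are accurate, the two expressions in round brackets equal $h+O(n^{-\gamma})$ and $h'+O(n^{-\gamma})$. Subtracting gives $\xi=1+O(n^{-\gamma})$. It follows that $n\zeta+\xi\beta\delta=O(n^{-\gamma})$, and hence $\delta\leq C_2n^{-\gamma}$ for a constant $C_2$.

\emph{Step 3: small values of $\delta$ have negligible posterior mass.} Let $\ell_n=\prod_j(n_j-1)!/\Gamma(n-k)$. A partition with one block of size $n-k+1$ and $k-1$ singletons has probability at most one. Hence, for any Gibbs--type prior,
\[
V_{n,k}\leq\frac1{(\delta)_{n-k}}\leq\frac1{\delta\,\Gamma(n-k)} .
\]
For $\delta\leq1$ and $r\geq2$ we have $(\delta)_{r-1}\leq\delta(r-1)!$. Thus, for large $n$, the likelihood \eqref{eq:eppf} on $\{\delta\leq C_2n^{-\gamma}\}$ is at most $(C_2n^{-\gamma})^{n/4}\ell_n$.

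If $\{\delta\leq\gamma/8\}$ has prior mass zero, the proof is complete. Otherwise, we use the fact that a Gibbs--type prior with $\sigma\in(0,1)$ is a mixture, over $t>0$, of the priors with weights
\[
V_{n,k}(\sigma,t)=\frac{\sigma^kt^{-k\sigma}}{\Gamma(n-k\sigma)f_\sigma(t)}\int_0^1u^{n-k\sigma-1}f_\sigma\big(t(1-u)\big)\,\mathrm du,
\]
where $f_\sigma$ is the positive stable density \citep{Pit03,Gne06}. Choose a compact set of pairs $(\sigma,t)$ in $[1-\gamma/8,1)\times(0,\infty)$ with positive prior mass. The density $f_\sigma(t)$ is positive and jointly continuous. Restricting the integral to $[1/4,1/2]$, we find on this set
\[
V_{n,k}(\sigma,t)\geq\frac{C^{-n}}{\Gamma(n-k+k\delta)}\geq\frac{C^{-n}n^{-\gamma n/8}}{\Gamma(n-k)},
\]
where $C$ now depends on the prior and on $\gamma$. Moreover, $(\delta)_{r-1}\geq\delta2^{-r}(r-1)!$ for $r\geq1$, and $\delta$ is bounded away from zero on the set. The likelihood there is thus at least $C^{-n}n^{-\gamma n/8}\ell_n$, for a larger $C$.

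The compact set is contained in $\{\delta\leq201\}$. So the conditional posterior probability of $\{\delta\leq C_2n^{-\gamma}\}$ is at most $C^nn^{-\gamma n/8}$, which tends to zero. Together with Step 2, this completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:char}}

The sufficiency in (i) is Theorem~\ref{th:cov}. For the other statements, consider an adequate sequence of priors, any populations $P_n$, and any $t_n\to\infty$. By Markov's inequality, with probability at least $3/4-o(1)$ the interval $I_n$ covers the true index and has length at most $t_nr_n(P_n)$. Given the sample, the posterior draw of the index falls in $I_n$ with probability at least $3/4$. Hence
\begin{equation}\label{eq:adeq}
\liminf_n\ \prob\big(|H^*-H(P_n)|\leq t_nr_n(P_n)\big)\geq\frac9{16}.
\end{equation}

For (ii), suppose that $n(1-\sigma_n)\to\infty$ along a subsequence, and apply Proposition~\ref{pr:gibbs} along it. By \eqref{eq:rel}, we can choose $t_n$ so that $t_nr_n=o(H_0)$ for both populations. By \eqref{eq:adeq}, under any coupling both draws have vanishing relative error with probability at least $1/8-o(1)$. On this event $H^{*\prime}/H^*\sim\lambda_n/2$, which contradicts the proposition.

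For (iii), the populations of Proposition~\ref{pr:mix} have $r_n/H_0=O(n^{-1/4})$ by \eqref{eq:rel}. Then \eqref{eq:adeq} with $t_n=n^{1/16}$ contradicts that proposition with $\gamma=1/8$, since $9/16>0.51$.

It remains to show that $\theta_n$ is bounded in (i). Let $P_0$ consist of one species, so that $S_0=0$ and $r_n(P_0)\leq2/n$. By \eqref{eq:post},
\[
1-H^*=D_0(2-D_0)-RD_0^2\geq D_0(1-R),
\]
where $D_0\sim\mathrm{Beta}(\theta_n+\sigma_n,n-\sigma_n)$ and $\E R=(1-\sigma_n)/(1+\theta_n+\sigma_n)$. If $\theta_n\to\infty$ along a subsequence, then $R\to0$ and $nD_0\to\infty$ in probability. Thus $n(1-H^*)\to\infty$ in probability, which contradicts \eqref{eq:adeq} when $t_n$ diverges slowly enough.\qed

\end{document}
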